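# A Short Proof That Gradient Flow Is Slow on Rare Classes and Sign Descent Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Kunstner et al. (2024) showed that, on a softmax model with one-hot inputs, gradient flow fits a class of frequency $\pi_k$ at the rate $\Theta(1/\pi_k t)$, while sign descent fits every class exponentially fast. Existing derivations reduce the dynamics by symmetry and then solve a differential equation. We show that neither step is needed. If $\ell_k$ is the loss of class $k$, the chain rule and the inequality $e^x\ge 1+x$ imply that $1/\ell_k-\ell_k$ always grows at a speed between $\pi_k/2$ and $4\pi_k$. The rate follows, with absolute constants and from any initialization. We also compute the loss of sign descent exactly, which corrects an exponent in the original statement. At unit speed the rate is $e^{-2t}$, and the stated rate $e^{-ct}$ for $c$ classes holds at speed $c/2$.

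## 1 Introduction

In language data, rare words make up a large share of the samples. Kunstner et al. (2024) identified this imbalance as one reason why Adam trains language models faster than gradient descent. Their main theorem (Theorem 3) isolates the effect on a linear model in continuous time, where the progress of gradient flow on a class depends on its frequency and that of sign descent does not. The statement is elementary, but its proof takes several steps. It reduces the flow to two variables, solves the resulting system by computer algebra in terms of the Lambert $W$ function, and applies the estimates for $W$ of Hoorfar and Hassani (2008).

Other analyses of this model also work by deriving a scalar equation. Cabannes et al. (2024) solve for the margin in the binary case, and use invariants of the flow to find its limiting direction with more classes. Li et al. (2026) prove the rate in discrete time, after showing that the logits of the incorrect classes remain equal. The closest work, and the shortest route we know of, is that of Tsiolis et al. (2026, Section 2.1). They use this equality and a conservation law to obtain $\dot p=\frac{c}{c-1}\pi_k\,p(1-p)^2$ for the probability $p$ of the correct class. They then compute its hitting times and treat an early and a late phase separately. This avoids the Lambert function, but keeps the symmetry reduction and the explicit integration.

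A different approach is standard on separable data: compare the norm of the gradient to the loss and integrate the resulting inequality (Nacson et al., 2019; Lyu and Li, 2020; Taheri and Thrampoulidis, 2023). For the multiclass cross-entropy, Fan et al. (2025) make this comparison through the probability assigned to the incorrect classes. We borrow both ideas. Those works control the total loss, with constants that depend on the data, whereas the theorem asks for matching bounds on each class.

### 1.1 Contributions

We address the following question: *how much do we need to know about the trajectory to obtain the rate on each class?*

**One inequality on the gradient is enough.** We apply the comparison to a single class and combine it with the potential $1/\ell_k-\ell_k$, which covers large and small losses at once. The proof uses no symmetry between logits, no conservation law, no solution formula for gradient flow and no splitting into phases. It relies on no external result.

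**The shorter proof gives a stronger statement.** The constants are explicit, do not depend on the number of classes or their frequencies, and hold from any initialization.

**The exponent for sign descent needs a correction.** For the unit-speed dynamics used in the original proof, the rate $e^{-ct}$ is false when $c\ge3$. We prove an exact formula for every speed, which gives both the correct exponent and the speed at which the original one holds. The conclusion that sign descent converges exponentially and independently of the frequencies is unchanged.

## 2 A direct analysis of the loss

We motivate the potential in Section 2.1, state the theorem in Section 2.2, and explain the correction in Section 2.3.

### 2.1 Intuition on two scalar equations

If a loss decreases as $\dot\ell=-\pi$, then $-\ell$ grows at speed $\pi$. If it decreases as $\dot\ell=-\pi\ell^2$, then $1/\ell$ grows at speed $\pi$. Under gradient flow, the cross-entropy resembles the first equation when it is large and the second when it is small. In each regime, the other quantity moves more slowly. This suggests that their sum, $1/\ell-\ell$, grows at a speed of order $\pi$ throughout training.

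### 2.2 Rates of gradient flow and sign descent

We use the problem of Kunstner et al. (2024).

**Simple imbalanced setting.** *There are $c\ge2$ classes. Class $k$ has frequency $\pi_k>0$, and each of its samples has as input the basis vector $\mathbf e_k\in\mathbb R^c$.*

With parameters $\mathbf W\in\mathbb R^{c\times c}$ and the softmax $\sigma$, the objective is

$$
\mathcal L(\mathbf W)=\sum_{k=1}^c\pi_k\ell_k,\qquad \ell_k=-\log\sigma(\mathbf W\mathbf e_k)_k .
$$

Gradient flow is $\dot{\mathbf W}=-\nabla\mathcal L(\mathbf W)$. Continuous time sign descent with speed $\alpha>0$ is $\dot{\mathbf W}=-\alpha\,\mathrm{sign}(\nabla\mathcal L(\mathbf W))$, with the sign taken entrywise.

**Theorem 1.** *In the simple imbalanced setting with $\mathbf W(0)=0$, the following hold for every class $k$.*

*(a) Gradient flow has $\ell_k(t)=\Theta(1/\pi_kt)$. More precisely,*

$$
\frac1{5\pi_kt}\le\ell_k(t)\le\frac4{\pi_kt}\qquad\text{whenever }\ \pi_kt\ge4\log c .
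$$

*(b) Continuous time sign descent has*

$$
\ell_k(t)=\log\big(1+(c-1)e^{-2\alpha t}\big)\qquad\text{for all } t\ge0 .
$$

*For fixed $c$, this is $\Theta(e^{-2t})$ if $\alpha=1$ and $\Theta(e^{-ct})$ if $\alpha=c/2$.*

*Proof idea.* The loss $\ell_k$ depends on one column of $\mathbf W$. Its gradient $\mathbf g$ with respect to that column has one negative entry, $-(1-e^{-\ell_k})$, and positive entries that sum to $1-e^{-\ell_k}$. The signs never change, which gives (b). The norm is of order $\min(1,\ell_k)$, so

$$
\frac{d}{dt}\Big(\frac1{\ell_k}-\ell_k\Big)=\pi_k\|\mathbf g\|^2\Big(1+\frac1{\ell_k^2}\Big)=\Theta(\pi_k),
$$

which gives (a). The complete proof is in Appendix A.

The proof applies to any initialization. The condition in (a) then becomes $\pi_kt\ge\max\{4\ell_k(0),1/\ell_k(0)\}$, and the factor $c-1$ in (b) becomes $e^{\ell_k(0)}-1$. Appendix B, which is not needed for the theorem, extends (a) to earlier times and finds the exact leading constant.

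### 2.3 Correction of the exponent for sign descent

In the last lemma of Kunstner et al. (2024), the correct logit is $a(t)=t$ and the incorrect logits are $b(t)=-t$, so $\alpha=1$. The loss is $\log(1+(c-1)e^{b-a})$, and $b-a=-2t$. The exponent $-ct$ appears to come from reusing the identity $b-a=cb$. That identity holds for gradient flow, which preserves $a+(c-1)b=0$, but for sign descent it holds only if $c=2$.

No other method of unit speed can attain $e^{-ct}$ when $c\ge 3$. If each entry of $\mathbf W$ starts at $0$ and moves at speed at most $1$, any two logits differ by at most $2t$, and so $\ell_k(t)\ge\log(1+(c-1)e^{-2t})$.

## 3 Discussion and limitations

**Bounds vs. exact trajectories.** The potential determines the time needed to reach any given loss up to a factor of $8$, see (1) below. From $\mathbf W(0)=0$, the formulas of Kunstner et al. (2024) and Tsiolis et al. (2026) determine it exactly, and remain preferable when that precision is needed.

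**Difficulties due to the data.** As in the original theorem, the inputs are orthogonal and each has a single label. Correlated inputs would couple the losses of different classes. Several labels per input would allow the signs of the gradient to change. Benhaim et al. (2026) study the latter case on a bigram model, with different tools.

## 4 Conclusion

In the simple imbalanced setting, both rates can be read from the gradient of the cross-entropy without solving the gradient flow. Its norm is comparable to $\min(1,\ell_k)$, which gives the rate $1/\pi_kt$. Its signs are constant, which gives sign descent an exponential rate that ignores the class frequencies.

---

# Supplementary Material

## A Gradient flow and sign descent from the shape of the gradient

This section proves Theorem 1. Lemma 2 compares the gradient to the loss. We then apply it to gradient flow, and finish with sign descent.

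**Notation.** Fix a class $k$ and write $\pi=\pi_k$, $\mathbf w=\mathbf W\mathbf e_k$ and $\mathbf p=\sigma(\mathbf w)$. The loss of the class and its gradient are

$$
\ell=\log\sum_{j=1}^c e^{w_j}-w_k>0,\qquad \mathbf g=\nabla_{\mathbf w}\ell=\mathbf p-\mathbf e_k .
$$

No other term of $\mathcal L$ depends on $\mathbf w$, so the $k$th column of $\nabla\mathcal L$ is $\pi\mathbf g$. In particular, $\nabla\mathcal L$ is smooth and bounded, and gradient flow exists for all $t\ge0$. The norm is Euclidean, and $\ell_0$ is the value of $\ell$ at $t=0$.

**Lemma 2** (Size of the gradient). *For every $\mathbf w\in\mathbb R^c$,*

$$
\frac{\ell}{1+\ell}\le\|\mathbf g\|\le\sqrt2\,\min(1,\ell).
$$

*Proof.* Let $q=1-p_k=1-e^{-\ell}\le 1$. The $k$th entry of $\mathbf g$ is $-q$, and the others are positive and sum to $q$. Hence $q^2\le\|\mathbf g\|^2\le2q^2$. The inequality $e^x\ge1+x$ at $x=\ell$ and $x=-\ell$ gives $\ell/(1+\ell)\le q\le\ell$. ∎

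*Proof of Theorem 1(a).* As $\dot{\mathbf w}=-\pi\mathbf g$, the chain rule gives $\dot\ell=-\pi\|\mathbf g\|^2$. Therefore $\ell\le\ell_0$ and

$$
\frac d{dt}\Big(\frac1\ell-\ell\Big)=\pi\Big(\|\mathbf g\|^2+\frac{\|\mathbf g\|^2}{\ell^2}\Big).
$$

By Lemma 2,

$$
\frac12\le\frac{\ell^2+1}{(1+\ell)^2}\le\|\mathbf g\|^2+\frac{\|\mathbf g\|^2}{\ell^2}\le2+2 .
$$

Integrating from $0$ to $t$ gives

$$
\frac{\pi t}2\le\frac1{\ell(t)}-\frac1{\ell_0}+\ell_0-\ell(t)\le4\pi t. \tag{1}
$$

Since $0<\ell(t)\le\ell_0$, it follows that

$$
\frac{\pi t}2-\ell_0\le\frac1{\ell(t)}\le4\pi t+\frac1{\ell_0}. \tag{2}
$$

Once $\pi t\ge\max\{4\ell_0,1/\ell_0\}$, this gives $\pi t/4\le1/\ell(t)\le5\pi t$. If $\mathbf W(0)=0$, then $\ell_0=\log c>1/2$ and the maximum equals $4\log c$. ∎

*Proof of Theorem 1(b).* At every $\mathbf w$, we have $g_k<0$ and $g_j>0$ for $j\ne k$. Sign descent is therefore $\dot w_k=\alpha$ and $\dot w_j=-\alpha$, so

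$$
e^{\ell(t)}-1=\sum_{j\ne k}e^{w_j(t)-w_k(t)}=(e^{\ell_0}-1)\,e^{-2\alpha t}.
$$

If $\mathbf W(0)=0$, then $e^{\ell_0}=c$, which gives the formula. The rates follow from $x/2\le\log(1+x)\le x$ on $[0,1]$. ∎

## B Additional bounds for gradient flow

The original proof covers a longer range of times than Theorem 1(a), and implicitly gives the leading constant. This section recovers both, in the notation of Appendix A.

### B.1 The rate holds from any positive time

Let $\mathbf W(0)=0$ and $\tau>0$. For all $t$ with $\pi t\ge\tau$,

$$
\frac1{4+2/\tau}\le\pi t\,\ell(t)\le4\max\{1,\log^2c\}.
$$

The lower bound follows from (2) and $1/\ell_0<2$. The upper bound is Theorem 1(a) if $\pi t\ge4\log c$, and follows from $\ell(t)\le\log c$ otherwise.

Kunstner et al. (2024) state their bound on the loss for $\pi t\ge(1-1/c)\log(c-1)$. For $c\ge3$, we can take $\tau$ to be this threshold. For $c=2$ the threshold is $0$, and some $\tau>0$ is necessary because the loss is bounded.

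### B.2 The leading constant does not depend on the initialization

**Proposition 3.** *From any initialization, gradient flow satisfies $\pi_kt\,\ell_k(t)\to(c-1)/c$ as $t\to\infty$.*

*Proof.* By (2), $\ell\to0$, so $q=1-e^{-\ell}$ satisfies $q/\ell\to1$.

We next use an invariant observed by Cabannes et al. (2024). For $j\ne k$, the derivative $\frac d{dt}e^{-w_j}=\pi/\sum_ie^{w_i}$ is positive and does not depend on $j$. Thus $e^{-w_j(t)}=e^{-w_j(0)}+h(t)$ for a single increasing function $h$ with $h(0)=0$.

If $h$ were bounded, every $w_j$ with $j\ne k$ would be bounded. The entries of $\mathbf g$ sum to zero, so $\sum_iw_i$ is constant and $w_k$ would be bounded too. This contradicts $\ell\to0$. Hence $h\to\infty$, so $p_i/p_j\to1$ for all $i,j\ne k$, and $p_j/q\to1/(c-1)$. Therefore

$$
\frac d{dt}\frac1\ell=\pi\,\frac{q^2}{\ell^2}\Big(1+\sum_{j\ne k}\frac{p_j^2}{q^2}\Big)\longrightarrow\frac{\pi c}{c-1}.
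$$

Integrating over $[0,t]$ and dividing by $t$ gives $1/(t\,\ell(t))\to\pi c/(c-1)$. ∎
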